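\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\im}{Im}

\title{What a bottleneck can learn: on sample complexity and circuit fan-in}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinite Bayesian networks with finite bottlenecks were proposed as a model of representation learning. We characterise the binary classification tasks on $\{\pm1\}^d$ that they learn, for squared-exponential layers, standard Gaussian priors, and exact inference under a logistic likelihood with label flips. At any fixed bottleneck width $N\ge2$, a sequence of tasks can be learned to vanishing error, at polynomial depth, from $m\poly(d)$ examples if and only if it can be computed to vanishing error by polynomially many gates, each an arbitrary function of $\log_2m+O(\log d)$ wires. This holds for every data distribution and every $m\le2^d$. Compositional sparsity is therefore necessary as well as sufficient, with the same exponent in both directions. We also show that the cost of width is additive. For every $N\ge2$, a sufficiently deep network learns circuits of fan-in $b$ from $2^b+N$ examples, up to a polynomial in dimension and depth. Both terms are needed in the worst case, once the dimension and circuit size are large enough. The upper bound extends to ReLU layers whose bottlenecks are at least polynomially wide.
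\end{abstract}

An infinitely wide Bayesian network is a Gaussian process (GP), and its kernel does not respond to data \citep{neal,lee}. \citet{aitchison} identified this as a likely cause of its poor performance, and proposed placing finite linear bottlenecks between the infinite nonlinear layers. His analysis of the linear case showed that the kernel then adapts, and does so more readily in deep, narrow networks. This leaves open what the adaptation achieves in a nonlinear network: which tasks become learnable, and from how many examples?

A long-standing view is that deep networks exploit compositional sparsity, meaning that the target is built from functions of few variables \citep{poggio}. Several theorems show that such structure is sufficient for suitably designed deep priors \citep{finocchio,castillo}. Our main result is a converse. Whenever a squared-exponential network of fixed bottleneck width and polynomial depth learns a Boolean task from $n$ examples, that task is close to a polynomial-size composition of functions of about $\log_2n$ variables. We also prove the matching upper bound, with bottlenecks of only two units. Together these determine the sample complexity of each individual task, up to a polynomial factor in the input dimension.

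We first isolate the two mechanisms in a toy example, and then define the model. From the prior viewpoint, we bound the probability that a random network computes a given circuit. From the posterior viewpoint, we turn this bound into a learning guarantee, prove the converse, and show that the width term in the guarantee cannot be removed. All results concern exact inference, and say nothing about its computational cost. The proofs of the theorems are in the appendices.

\section{Toy example}

This section is informal. Replace each of $L$ infinite layers by a very large table with independent random entries, where the entry read in one layer is the address for the next. An example visits one entry per layer, so the likelihood of $n$ examples involves at most $nL$ entries. Given those, all the others still follow the prior. They are too numerous to store, but a test input sees at most $L$ of them, so an $L$-wise independent hash function can replace them without changing the expected test error. The trained network has become a sorted list of $nL$ entries and a short seed. Reading the list requires only gates with about $\log_2(nL)$ inputs.

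Now consider a bottleneck of $N$ units, normalised so that each has prior standard deviation $N^{-1/2}$. Shifting the mean of a unit by $\alpha$ costs $N\alpha^2/2$ nats. Writing $m$ table entries at full strength, $\alpha\approx1$, therefore costs about $mN$. Writing them just above the noise costs about $m$. They can then be brought to full strength by $O(\log N)$ layers that each double the unit, at a cost of order $N$ per layer. The doubling is shared by all entries, so the total is roughly $m+N$.

\section{Bottleneck networks and circuits}

We use the architecture of \citet{aitchison}, with $L$ bottlenecks of width $N$. Each is followed by an infinite nonlinear layer, and all weights are Gaussian with variance equal to the inverse fan-in. The nonlinearity is $\phi=\sin+\cos$. Since $\phi(s)\phi(t)=\cos(s-t)+\sin(s+t)$, this gives the squared-exponential kernel
\[
k(u,u')=e^{-|u-u'|^2/2},
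\]
where $u\in\R^N$ is the bottleneck activation divided by $\sqrt N$. The network is thus a deep GP \citep{damianou,agrawal}, and we take the following as its definition:
\begin{equation}\label{eq:net}
u_1=\frac{Vx}{\sqrt{Nd}},\qquad u_{\ell+1}=\frac{g_\ell(u_\ell)}{\sqrt N}\quad(1\le\ell<L),\qquad F(x)=g_L(u_L).
\end{equation}
Under the prior $\pi$, the entries of $V\in\R^{N\times d}$ are standard Gaussian. The $N$ channels of each hidden layer $g_\ell$, and the scalar output layer $g_L$, are centred GPs with kernel $k$. All of these are independent.

A \emph{task} is any distribution of $(x,y)\in\{\pm1\}^d\times\{\pm1\}$. Let $\sigma(t)=1/(1+e^{-t})$ and fix a flip probability $\gamma\in(0,1/2)$. The likelihood is
\[
p(y\mid x,F)=\gamma+(1-2\gamma)\,\sigma(yF(x)).
\]
It need not be well specified. The test error is
\[
\Err_n=\E\,\sigma(-yF(x)),
\]
averaged over $n\ge1$ independent training examples, a posterior draw $F$, and a fresh example $(x,y)$. This is the probability that the posterior logistic output assigns to the wrong label. Predicting the more probable label has error at most $2\Err_n$.

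Throughout,
\[
\Lambda=d+L+\log n.
\]
The letter $C$ denotes sufficiently large constants that depend only on $\gamma$ and may change between occurrences. Constants $C_N$ may also depend on $N$.

\subsection{Circuits are data structures}

For $2\le b\le T$, a \emph{$(b,T)$-circuit} is a sequence of at most $T$ gates. Each gate is an arbitrary $\pm1$-valued function of at most $b$ inputs or earlier gates, and the last gate is the output $f(x)$. We write $\err(f)=\Pr(f(x)\ne y)$.

These are the medium fan-in circuits of \citet{hrubes}. A gate is a table of $2^b$ bits, and conversely a read from a memory of $2^b$ bits is a gate. Up to polynomials in $T$ and $d$, a $(b,T)$-circuit is therefore a data structure with memory $2^b$ and query time $T$. The regime of most interest is $2^b\gg T$.

\section{The prior view on learnability}

We first ask how likely a random network is to compute a given circuit with a large margin.

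\begin{theorem}\label{thm:prior}
Let $f$ be a $(b,T)$-circuit, let $N\ge2$, and suppose that
\begin{equation}\label{eq:depth}
L\ge C\,(T^4+T\log N).
\end{equation}
Then
\[
\pi\big(f(x)F(x)\ge\Lambda\text{ for all }x\in\{\pm1\}^d\big)\ge\exp\big(-(2^b+N)\Lambda^C\big).
\]
If in addition $N\ge\Lambda^{16}$, the same bound holds for the nonlinearity $\phi=\sqrt2\max(\cdot,0)$.
\end{theorem}

The proof (Appendix~\ref{app:prior}) has two cases. In a narrow network, two units hold all the wires of the circuit in their digits, and each gate is a piecewise affine map of the plane. We use a base just above $2$, because any fixed larger base would raise $2^b$ to a power greater than one. In a wide network, each wire has its own unit, and tables are written faintly and then amplified, as in the toy example.

\section{The posterior view on learnability}

A standard argument converts prior mass into a bound on test error (Appendix~\ref{app:upper}).

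\begin{theorem}[Circuits are learned]\label{thm:upper}
Under the assumptions of Theorem~\ref{thm:prior}, in either of its two cases, every task satisfies
\[
\Err_n\le C\err(f)+\frac{(2^b+N)\Lambda^C}{n}.
\]
\end{theorem}

The remaining results concern the squared-exponential network. The next theorem shows that, at fixed width, it has no other way to succeed.

\begin{theorem}[Whatever is learned is a circuit]\label{thm:converse}
For every task and all $N,L,n\ge1$, there is a $(b,T)$-circuit $f$ with
\[
\err(f)\le\Err_n+e^{-\Lambda},\qquad 2^b\le n\,(N+\Lambda)^{CN},\qquad T\le(N+\Lambda)^{CN}.
\]
\end{theorem}

The training set itself already describes the predictor in $n(d+1)$ bits. The content of the theorem is that, at fixed $N$, a description of nearly this size can be \emph{evaluated} with a number of gates that is only polylogarithmic in $n$. The proof (Appendix~\ref{app:converse}) shows that each GP layer acts as a table of independent cells, with an error that is small enough to survive conditioning on any training set.

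\begin{corollary}[Characterisation]\label{cor:iff}
Fix $N\ge2$. Take one task for each dimension $d$, and numbers $1\le m_d\le2^d$. The following are equivalent.
\begin{enumerate}
\item[(i)] There are depths $L_d\le\poly(d)$ and sample sizes $n_d\le m_d\poly(d)$ with $\Err_{n_d}\to0$.
\item[(ii)] There are circuits $f_d$ with at most $\poly(d)$ gates, fan-in at most $\log_2m_d+O(\log d)$, and $\err(f_d)\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under (i), $d\le\Lambda\le\poly(d)$, so Theorem~\ref{thm:converse} gives (ii). Under (ii), choose a polynomial depth satisfying \eqref{eq:depth}, and apply Theorem~\ref{thm:upper} with $n_d=\lceil m_dd^c\rceil$ for a large enough constant $c$.
\end{proof}

Taking $m_d=2^{\alpha d}$ shows that the exponential rate of the sample complexity equals the smallest achievable ratio of fan-in to dimension. Condition (ii) does not involve $N$. Thus, given polynomially more depth, two units do as well as any fixed number.

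Using both directions also gives a precise sense in which these networks learn representations. Tasks that can be learned separately can be learned in composition, without labels for the intermediate features.

\begin{corollary}[Composition]
Let $z(x)=(f_1(x),\dots,f_r(x))$ and $y=f_0(z(x))$ for Boolean functions $f_i$ and any law of $x$. Suppose that networks of width $N$ and depth $L$ learn the tasks $(x,f_i(x))$, $1\le i\le r$, and $(z(x),y)$ from $n$ examples each, with errors summing to $\varepsilon$. Then a network of width $2$, with a suitable depth at most $(r+\Lambda)^{C_N}$, learns $(x,y)$ from $n'$ examples with error at most
\[
C\Big(\varepsilon+\frac rn\Big)+\frac n{n'}\,(r+\Lambda+\log n')^{C_N}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:converse} to each task and wire the circuits together. By a union bound, the result has error at most $\varepsilon+(r+1)/n$. Its fan-in is the largest of the individual fan-ins. Now apply Theorem~\ref{thm:upper}.
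\end{proof}

Finally, we show that wide networks do pay the term $N$ (Appendix~\ref{app:width}).

\begin{theorem}[Width has a cost]\label{thm:width}
Let $x$ be uniform and $y=x_1\cdots x_r$. If $d\ge240\,rL$ and $N\ge CL\,(n+rL\log(2L))$, then
\[
\Err_n\ge\frac12-\frac{C\log(2nrL)}{\sqrt r}.
\]
\end{theorem}

The scale $n\approx N/L$ is the reciprocal of the prior kernel variance that \citet{aitchison} computed for linear networks.

\begin{corollary}[The additive law]
Let $N\ge2$ and $r=\lceil C\log^2(NL)\rceil$. Assume \eqref{eq:depth}, $T\ge r$ and $d\ge240\,rL$. Let $n^*$ be the least $n$ such that $\Err_n<1/4$ on every task whose labels are computed by a $(b,T)$-circuit. Then
\[
(2^b+N)(d+L)^{-C}\le n^*\le(2^b+N)(d+L)^C.
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}, as $b+\log N\le L$. For the lower bound, label a uniform input by a random function of its first $b$ bits. If $n\le2^{b-1}$, the test pattern is unseen with probability at least $1/2$, so the average error is at least $1/4$. Hence $n^*>2^{b-1}$. With the constant of Theorem~\ref{thm:width}, if $N\ge2CrL^2\log(2L)$ then parity gives $n^*>N/(2CL)$. Otherwise $N$ is bounded by a fixed power of $d+L$.
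\end{proof}

\section{Related work}

\citet{agrawal} introduced bottleneck networks independently of \citet{aitchison}, and proved their convergence to deep GPs. \citet{pleiss} showed that deep GPs lose their adaptivity as the bottlenecks become infinitely wide. \citet{rubin} gave heuristic scaling arguments for the sample complexity of Bayesian networks. Our results give finite-sample upper and lower bounds on the cost of width.

\citet{finocchio} and \citet{castillo} obtained near-minimax rates over compositional classes, using deep GPs with model selection or lengthscale hyperpriors. \citet{giordano} showed that a single GP cannot attain such rates. These theorems concern the worst case over a given class. Corollary~\ref{cor:iff} applies to each task, and derives the compositional structure from the fact that learning succeeds.

The closest two-sided result that we know is due to \citet{vaintrob}. For mean-field Bayesian networks of fixed depth, they equate learnability from polynomially many examples with approximation by networks of polynomial size. Their proof, like ours, keeps the part of the posterior that the data affect and resamples the rest from the prior. Their equivalence allows a polynomial loss in the sample size, whereas ours loses only polylogarithmic factors in $n$ and so identifies exponents. Other links between networks and description length appear in \citet{abbe}, \citet{buzaglo} and \citet{musat}.

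Several of our tools are classical. Storing a tape in real numbers and updating it by piecewise affine maps is due to \citet{moore} and \citet{siegelmann}. Convolution approximations and analytic continuation were used for squared-exponential priors by \citet{vdv}. The argument from prior mass to risk follows \citet{zhang}. Limited-independence hashing is from \citet{wegman}, and the bound for polynomials against parity is from \citet{aspnes}.

\section{Conclusions}

For Boolean tasks, the number of examples needed by a squared-exponential network of fixed bottleneck width and polynomial depth is, up to polynomial factors, the table size needed by a small circuit. Widening the bottlenecks adds a cost proportional to the width, again up to polynomial factors, and this cost is unavoidable in the worst case.

The polynomial factors are large, and the depth must grow with the circuit. The converse is informative only when $(N+\Lambda)^{CN}$ is small compared with $n$, so we do not characterise individual tasks at large widths. For ReLU layers we prove only the upper bound, and only for sufficiently wide bottlenecks.

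\appendix

\section{Learnability: prior viewpoint}\label{app:prior}

A GP with kernel $k$ has the expansion
\begin{equation}\label{eq:series}
g(u)=e^{-u\cdot u/2}\sum_\alpha\xi_\alpha\frac{u^\alpha}{\sqrt{\alpha!}},
\end{equation}
with independent standard Gaussian $\xi_\alpha$. The basis functions are orthonormal in the reproducing kernel Hilbert space, whose norm we write as $\|\cdot\|_H$. Since $2-2k(u,u')\le|u-u'|^2$,
\begin{equation}\label{eq:lip}
\E\,(g(u)-g(u'))^2\le|u-u'|^2,\qquad |h(u)-h(u')|\le\|h\|_H\,|u-u'|.
\end{equation}
By the Cameron--Martin theorem, shifting $g$ by $h$ costs $\|h\|_H^2/2$ in KL divergence.

Let $\mathcal G$ be the event in Theorem~\ref{thm:prior}. If $Q(\mathcal G)\ge1/2$, the data processing inequality gives
\[
\log(1/\pi(\mathcal G))\le2\KL(Q\|\pi)+2\log2.
\]
We construct such a law $Q$ in two ways. The first costs $N2^b\Lambda^C$, which suffices when $N<\Lambda^{16}$. The second costs $(2^b+N)\Lambda^C$ and requires $N\ge\Lambda^{16}$.

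Call the gates and the inputs that they use \emph{wires}. There are $m\le2T^2$ wires. By \eqref{eq:depth}, $\Lambda$ exceeds $m$, $b+1$, $\log_2N$ and any constant that we need.

\subsection{A single channel}

Identify $\R^2$ with the first two coordinates of $\R^N$.

\begin{lemma}\label{lem:channel}
Let $G:\R^2\to[-R,R]$, with $R\ge1$, be affine on each of $J$ disjoint open squares of side $2$, and zero elsewhere. Let $S\ge1$ be an integer and $0<\delta\le1$. There is a law $Q$ for one channel $g$, with $\KL(Q\|\pi)\le CJ(S^6+S^2R^2)$, such that
\[
\big(\E_Q(g(u)-G(z))^2\big)^{1/2}\le4SR\sqrt J\,\big(|u-Sz|+e^{-\delta^2S^2/2}\big)
\]
for all $u\in\R^N$ and all $z$ whose open $\delta$-disc lies in one of the squares.
\end{lemma}

\begin{proof}
For the mean, take $h(u)=(2\pi)^{-1}\int_{\R^2}G(v/S)k(u,v)\,dv$. Young's convolution inequality gives
\[
\|h\|_H^2=(2\pi)^{-2}\iint G(v/S)G(v'/S)k(v,v')\,dv\,dv'\le(2\pi)^{-1}\int G(v/S)^2dv\le JS^2R^2.
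\]
Also $h(Sz)=\E\,G(z+Z/S)$ for a standard Gaussian $Z\in\R^2$. As $G$ is affine on the disc, symmetry gives
\[
|h(Sz)-G(z)|\le2R\Pr(|Z|\ge\delta S)=2Re^{-\delta^2S^2/2}.
\]

We next suppress the fluctuations. For the centre $c$ of each square, expand $v\mapsto g(Sc+v)$, $v\in\R^2$, as in \eqref{eq:series}. Collect the coefficients with $|\alpha|\le6S^2$, from all squares, in a Gaussian vector $\xi$. It has at most $CJS^4$ entries, each of variance one. Put $\eta=e^{-S^2}$ and $Q_0\propto e^{-|\xi|^2/(2\eta^2)}\pi$. By Hadamard's inequality,
\[
\KL(Q_0\|\pi)\le\tfrac12\log\det\big(I+\eta^{-2}\operatorname{Cov}_\pi\xi\big)\le CJS^6.
\]
The law $Q_0$ is the prior conditioned on observing $\xi$ to be zero with noise variance $\eta^2$. It is therefore centred Gaussian, it increases no variance, and $\operatorname{Cov}_{Q_0}\xi\preceq\eta^2I$.

For $|v|^2\le2S^2$, the terms of $g(Sc+v)$ with $|\alpha|\le6S^2$ thus sum to a variable of variance at most $\eta^2$. The remainder has variance at most $\Pr(\mathrm{Poisson}(2S^2)>6S^2)\le\eta^2$. So $g(Sz)$ has standard deviation at most $2\eta$ under $Q_0$.

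Let $Q$ be $Q_0$ shifted by $h$. As $Q_0$ is centred, $\KL(Q\|\pi)=\KL(Q_0\|\pi)+\|h\|_H^2/2$. Moving from $Sz$ to $u$ with \eqref{eq:lip} completes the proof.
\end{proof}

\subsection{Narrow networks}

\paragraph{A tape.}
Let $w=\lceil b/2\rceil$. Write the inputs used by the circuit on a tape, and pad each end with $w$ copies of $x_1$. A head sits between two cells. It splits the tape into two words, each read outwards from the head and each of length at least $w$. A \emph{move} removes their length-$w$ prefixes $p,q$, and prepends words $p',q'$ that are arbitrary functions of $(p,q)$.

One move can shift the head or swap the two cells next to it. So $O(bm)$ moves bring the arguments of a gate into the $2w$ cells around the head, and one more inserts the value of the gate. The whole circuit takes $O(T^4)$ moves, on a schedule that does not depend on $x$. We finish with the output as the first symbol of $q$.

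\paragraph{Encoding in the plane.}
Put $B=2+1/w$, and encode a word $s$ by $e(s)=\sum_{i\ge1}B^{-i}s_i$. Then $|e(s)|\le1-\delta$, where $\delta=1/(w+1)\ge1/\Lambda$. Encode the tape by the pair $z\in\R^2$ of codes of its two words. Initially $z=Ax$, where both rows of $A$ have $\ell^1$ norm at most one.

If two length-$w$ words first differ at position $w-j$, their values of $B^we(\cdot)$ differ by at least $2(B^j-\sum_{i=0}^{j-1}B^i)\ge2$. Hence the $4^w$ open squares of side $2$ centred at $B^w(e(p),e(q))$ are disjoint. The point $B^wz$ lies in the square indexed by the current prefixes, at distance at least $\delta$ from its boundary.

A move is therefore a composition of two maps. The first is $z\mapsto B^wz$ on $(-1,1)^2$, for which $J=1$ and $R=B^w\le2^{w+1}$. The second is given on the square indexed by $(p,q)$ by
\[
\tilde z\mapsto\Big(e(p')+B^{-|p'|}(\tilde z_1-B^we(p)),\ \ e(q')+B^{-|q'|}(\tilde z_2-B^we(q))\Big),
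\]
for which $J=4^w$ and $R=2$. To read the output, expand once more and apply the scalar map equal to $2\Lambda q_1$ on that square. Insert identity maps on $(-1,1)^2$ at the start, so that there are exactly $L$ maps $G_1,\dots,G_L$. Each satisfies $JR^2\le C2^b\Lambda^2$. Write $z_1=Ax$ and $z_{\ell+1}=G_\ell(z_\ell)$.

\paragraph{The law $Q$.}
Let $S=\lceil\Lambda^3\rceil$. Give $V$ independent Gaussian entries of standard deviation $e^{-S^2}$, with mean $\sqrt{Nd}\,SA$ padded by zero rows. This costs at most $2NdS^2$. In hidden layer $\ell$, apply Lemma~\ref{lem:channel} to the two coordinates of $\sqrt N\,SG_\ell$. For each other channel, apply it to the zero function on the same squares. For the output layer, apply it to $G_L$. Let $Q$ be the product of these laws. Its total cost is at most $N2^b\Lambda^C$.

Fix $x$. Let $\epsilon_\ell$ be the root mean square of $|u_\ell-Sz_\ell|$ under $Q$, and let $\epsilon_{L+1}$ be that of $F(x)-2\Lambda f(x)$. Since $g_\ell$ is independent of $u_\ell$, the lemma gives
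\[
\epsilon_1=e^{-S^2},\qquad\epsilon_{\ell+1}\le e^{C\Lambda}\big(\epsilon_\ell+e^{-\Lambda^4/2}\big).
\]
Hence $\epsilon_{L+1}\le e^{-\Lambda^3}$. Markov's inequality and a union bound over the $2^d$ inputs give $Q(\mathcal G)\ge1/2$.

\subsection{Wide networks}\label{app:wide}

Suppose that $N\ge\Lambda^{16}$. Use the first $m$ coordinates as registers, one for each wire, and the next $b$ as an address. This time $Q$ only shifts the prior. We shift each hidden layer $g_\ell$ by $\sqrt N\,h_\ell$, at cost $\frac N2\sum_i\|h_{\ell,i}\|_H^2$. For a fixed input,
\[
u_{\ell+1}=h_\ell(u_\ell)+Z_{\ell+1}/\sqrt N,
\]
with $Z_{\ell+1}$ standard Gaussian in $\R^N$. The first layer has noise $Z_1/\sqrt N$ of the same form, and the output has standard Gaussian noise.

Put $\tau=\Lambda/\sqrt N\le\Lambda^{-7}$. We work on the event that the output noise and the first $m+b+1$ coordinates of every $Z_\ell$ have magnitude at most $\Lambda$, and that $\big||Z_\ell|^2/N-1\big|\le\tau$ for all $\ell$. For each $x$ this fails with probability at most $C\Lambda^2e^{-\Lambda^2/8}\le2^{-d-1}$. So it holds for all inputs with probability at least $1/2$.

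Let $a=\Lambda^{-3}$, and choose the integer $0\le r\le\log_2N$ for which $a_0=2^{-r}a$ lies in $[\Lambda^3\tau,2\Lambda^3\tau)$. Note that $Na_0^2\le4\Lambda^8$. Call $u=v+Z/\sqrt N$ an \emph{$(\alpha,\theta)$-code} for $z\in\{\pm1\}^m$ if $v$ is supported on the registers and $|v_i/\alpha-z_i|\le\theta$ for $i\le m$. When $\alpha\le a$ and $\theta\le1$, such a code satisfies
\begin{equation}\label{eq:code}
|u_i/\alpha-z_i|\le\theta+\tau/\alpha,\qquad |u|^2=1+O(\Lambda^{-5}).
\end{equation}
In particular, $\omega(u)=e^{(1-|u|^2)/2}$ equals $1+O(\Lambda^{-5})$.

A shift of $V$ costing $ma^2Nd/2$ makes $u_1$ an $(a,0)$-code for the inputs, with $x_1$ in each gate register. We evaluate each gate in four stages, starting and ending with an $(a,\Lambda^{-2})$-code. Let the gate have register $j$, table $D$, and argument registers $i_1,\dots,i_b$, repeated if necessary. Let $s\in\{\pm1\}^b$ be the current values of the arguments. Coordinates of $h$ that we do not specify are zero.

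\emph{1. Address.} Take $h_i=\omega(u)u_i$ on the registers, and $h_{m+l}=\sqrt\Lambda\,\omega(u)u_{i_l}/a$ on the address. For $s'\in\{\pm1\}^b$, let $c_{s'}$ equal $\sqrt\Lambda\,s'$ on the address and zero elsewhere. The new state has $u_i/a=z_i+O(\Lambda^{-2})$ on the registers, and each address coordinate is within $O(\Lambda^{-3/2})$ of that of $c_s$. Hence $\omega(u-c_s)=1+O(\Lambda^{-2})$. Flipping bit $l$ of $s$ multiplies $\omega(u-c_s)$ by $e^{-2\sqrt\Lambda s_lu_{m+l}}\le e^{-\Lambda}$, and these factors multiply. Thus
\[
\sum_{s'\ne s}\omega(u-c_{s'})\le2\big((1+e^{-\Lambda})^b-1\big)=O(\Lambda^{-2}).
\]

\emph{2. Look up.} On the registers, take
\[
h_j=a_0\sum_{s'}D(s')\,\omega(u-c_{s'}),\qquad h_i=\frac{a_0}a\sum_{s'}u_i\,\omega(u-c_{s'})\quad(i\ne j).
\]
The result is an $(a_0,O(\Lambda^{-2}))$-code for the updated registers.

\emph{3. Amplify.} Apply $r$ layers with $h_i=2\omega(u)u_i$ on the registers. By \eqref{eq:code}, each turns an $(\alpha,\theta)$-code into a $(2\alpha,\theta+\tau/\alpha+O(\Lambda^{-5}))$-code. The terms $\tau/\alpha$ sum to at most $2\Lambda^{-3}$, so we reach an $(a,O(\Lambda^{-2}))$-code.

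\emph{4. Clean.} Take $h_i=a\,\omega(u)\chi(u_i/a)$ on the registers, where $\chi(t)=(3t-t^3)/2$. Since $\chi(\pm1)=\pm1$ and $\chi'(\pm1)=0$, the relative error falls to $O(\Lambda^{-4})\le\Lambda^{-2}$.

The circuit takes at most $T(r+3)$ layers. Fill the remaining hidden layers with cleaning stages. Shift the output layer by $3\Lambda\,\omega(u)u_j/a$, where $j$ is the output register. Then $f(x)F(x)\ge\Lambda$.

It remains to add up the costs. Outside stage 2, each nonzero coordinate of $h$ is $\omega$ times at most two monomials, of degree at most three and with coefficients at most $\Lambda^C$. By \eqref{eq:series}, these layers cost $N\Lambda^C$ in total.

In stage 2, the functions $k(\cdot,c_{s'})$ have Gram matrix $k(c_{s'},c_{s''})$, whose row sums are $(1+e^{-2\Lambda})^b\le2$. The functions $u_ik(u,c_{s'})$ are the derivatives of $k(u,c)$ with respect to $c_i$ at $c=c_{s'}$. They have the same Gram matrix, because all centres vanish on the registers. Each lookup therefore costs at most $CNm(a_0/a)^22^b\le2^b\Lambda^C$. This proves Theorem~\ref{thm:prior} for the kernel $k$.

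\subsection{ReLU networks}

Write $\hat u=u/|u|$. For $\phi=\sqrt2\max(\cdot,0)$, the kernel is $|u||u'|\rho(\hat u\cdot\hat u')$, where $\rho(0)=1/\pi$, $\rho'(0)=1/2$ and $\rho''(t)=1/(\pi\sqrt{1-t^2})$ \citep{cho}. Its Taylor coefficients satisfy $\rho_p\ge(p+1)^{-5/2}/C$ when $p$ is even or $p=1$. For such $p$ and any tensor $U$, the function $|u|\langle U,\hat u^{\otimes p}\rangle$ has squared Hilbert norm at most $|U|^2/\rho_p$.

Shift each hidden layer by $\sqrt N\,|u|h_\ell(\hat u)$, so that
\[
u_{\ell+1}/|u_\ell|=h_\ell(\hat u_\ell)+Z_{\ell+1}/\sqrt N.
\]
We repeat Appendix~\ref{app:wide} for $u_1$ and these rescaled states. By \eqref{eq:code}, normalising a code multiplies it by $1+O(\Lambda^{-5})$, so $\hat u_i$ can replace $\omega(u)u_i$. Let $*$ denote coordinate $m+b+1$. In stages 2 to 4 we set $h_*=a$, which preserves \eqref{eq:code}. There are three further changes.

In stage 1, take $h_{m+l}=\Lambda^2\hat u_{i_l}/a$ and $h_*=\Lambda^2\sqrt b$. Let $c_{s'}$ now be the unit vector equal to $s'/\sqrt{2b}$ on the address and $1/\sqrt2$ at $*$. The new rescaled state has norm $\Lambda^2\sqrt{2b}\,(1+O(\Lambda^{-2}))$, and $|\hat u-c_s|=O(\Lambda^{-2})$. So $\hat u\cdot c_s=1-O(\Lambda^{-4})$. If $s'$ differs from $s$ in $l\ge1$ places, then $|\hat u\cdot c_{s'}|\le1-l/(2\Lambda)$.

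In stage 2, choose an even $p\in[\Lambda^2+1,\Lambda^2+3]$ and take
\[
h_j=a_0\sum_{s'}D(s')(\hat u\cdot c_{s'})^p,\qquad h_i=\frac{a_0\Lambda^2\sqrt{2b}}a\sum_{s'}\hat u_i(\hat u\cdot c_{s'})^{p-1}\quad(i\ne j).
\]
The estimates above again give an $(a_0,O(\Lambda^{-2}))$-code. The Gram matrices of $c_{s'}^{\otimes p}$ and $c_{s'}^{\otimes(p-1)}$ have row sums at most $(1+e^{-\Lambda})^b\le2$, so these coordinates cost $2^b\Lambda^C$.

In stage 4, take $h_i=(3\hat u_i-\hat u_i^3\hat u_*/a^3)/2$. This cleans as before, because $\hat u_*/a=1+O(\Lambda^{-4})$.

All shifts other than the lookups cost $N\Lambda^C$ in total. Every rescaled state has norm at least $1-O(\Lambda^{-5})$, so $|u_L|\ge1/2$. Shifting the output by $4\Lambda u_j/a$ therefore gives $f(x)F(x)\ge\Lambda$. \qed

\section{Learnability: posterior viewpoint}

Define
\[
\psi(t)=\log\frac{1-\gamma}{\gamma+(1-2\gamma)\sigma(t)},\qquad\beta=\log\frac{1-\gamma}\gamma.
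\]
The function $\psi$ is $1$-Lipschitz, takes values in $[0,\beta]$, and satisfies $\psi(t)\le e^{-t}/\gamma$. The posterior $\pi_n$ has density $W/Z$ with respect to $\pi$, where
\[
W=\exp\Big(-\sum_{i=1}^n\psi(y_iF(x_i))\Big),\qquad Z=\E_\pi W\ge e^{-\beta n}.
\]
In particular, for every training set and every event $\mathcal A$,
\begin{equation}\label{eq:change}
\pi_n(\mathcal A)\le e^{\beta n}\pi(\mathcal A).
\end{equation}

\subsection{From prior mass to test error}\label{app:upper}

Let $D(F)=-\log\E_{x,y}e^{-\psi(yF(x))}$. Since $-\log t\ge1-t$,
\[
D(F)\ge\frac{1-2\gamma}{1-\gamma}\,\E_{x,y}\,\sigma(-yF(x)).
\]
The quantity $\E_\pi[We^{nD}]=Z\,\E_{\pi_n}e^{nD}$ has mean one over the training set. Two applications of Jensen's inequality give $n\,\E\,\E_{\pi_n}D\le-\E\log Z$. Restricting the integral defining $Z$ to $\mathcal G$ gives
\[
-\E\log Z\le\log(1/\pi(\mathcal G))+\beta n\err(f)+ne^{-\Lambda}/\gamma.
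\]
Theorem~\ref{thm:upper} now follows from Theorem~\ref{thm:prior}. \qed

\subsection{From a posterior to a circuit}\label{app:converse}

For a sufficiently large constant $C_0$, set
\[
\Gamma=\lceil C_0(N+\Lambda)\rceil,\qquad S=\Gamma^2,\qquad B=n\Gamma,\qquad t=\Gamma^{8N},\qquad\varepsilon=e^{-\Gamma}.
\]

\paragraph{Step 1: a GP is nearly a table.}
Realise each channel as $g(u)=\int\kappa(u-v)\,d\mathcal W(v)$, where $\mathcal W$ is white noise on $\R^N$ and $\kappa(u)=(2/\pi)^{N/4}e^{-|u|^2}$. Let $\operatorname{sinc}s=\sin(\pi s)/(\pi s)$. The functions $S^{N/2}\prod_i\operatorname{sinc}(Sv_i-j_i)$, $j\in\mathbb Z^N$, are orthonormal. Their integrals $\theta_j$ against $\mathcal W$ are therefore independent standard Gaussians. Define the local sum
\[
g^\circ(u)=S^{-N/2}\sum_{|j-Su|_\infty\le S^2}\kappa(u-j/S)\,\theta_j.
\]
We claim that, for every $u$,
\begin{equation}\label{eq:local}
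\big(\E\,(g(u)-g^\circ(u))^2\big)^{1/2}\le CNe^{-S^2}.
\end{equation}
The left side is the $L^2$ distance between the two integrands. First let $N=1$ and $\kappa_u=\kappa(u-\cdot)$. By Poisson summation, the full series $\sum_j\kappa_u(j/S)\operatorname{sinc}(S\cdot-j)$ has Fourier transform
\[
\mathbf 1_{|\nu|\le\pi S}\sum_{l\in\mathbb Z}\widehat{\kappa_u}(\nu+2\pi Sl).
\]
As $|\widehat{\kappa_u}(\nu)|$ is a constant times $e^{-\nu^2/4}$, the series is within $Ce^{-S^2}$ of $\kappa_u$ in $L^2$. By orthonormality, dropping the terms with $|j/S-u|>S$ changes it by at most $Ce^{-S^2}$. For general $N$, both integrands are tensor products, and the exact factors have norm one. Their distance is at most $(1+Ce^{-S^2})^N-1$, which proves \eqref{eq:local}.

\paragraph{Step 2: a finite network.}
A \emph{cell} is an entry of $V$, or a variable $\theta_j$ of some channel, after clipping to $[-B,B]$ and rounding to a multiple of $2^{-S^2}$. Under $\pi$ the cells are independent and identically distributed.

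Define $\tilde u_\ell$ and $\tilde F$ by running \eqref{eq:net} with cells and local sums. At each layer, a fixed deterministic algorithm computes each coordinate as a dyadic number with $O(S^2)$ bits, to accuracy $2^{-S^2}$. One evaluation reads at most $Nd+LN(2S^2+1)^N\le t$ cells. All coordinates are bounded by $Bt$. So only finitely many cells can ever be read, and their names and values have $\poly(\Gamma)$ bits. Apart from reading cells, the evaluation takes $\poly(t)$ bit operations.

Fix $x$. Under $\pi$, the pair $(u_\ell,\tilde u_\ell)$ is independent of the white noises of layer $\ell$. By \eqref{eq:lip} and \eqref{eq:local}, each of the following therefore fails with conditional probability at most $2e^{-B^2/2}$:
\begin{itemize}
\item for a given channel, $|g(u_\ell)-g(\tilde u_\ell)|\le B|u_\ell-\tilde u_\ell|$;
\item for a given channel, $|g(\tilde u_\ell)-g^\circ(\tilde u_\ell)|\le CBNe^{-S^2}$;
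\item a given cell that is read has not been clipped.
\end{itemize}
There are at most $3t$ such conditions, including those for the entries of $V$. If they all hold, then
\[
|u_1-\tilde u_1|\le e^{-S^2/2},\qquad|u_{\ell+1}-\tilde u_{\ell+1}|\le B|u_\ell-\tilde u_\ell|+e^{-S^2/2},
\]
and the same recursion holds for the output. As $B^L\le e^{2\Gamma^2}$ and $S^2=\Gamma^4$, we obtain $|F(x)-\tilde F(x)|\le\varepsilon$. For any $n+1$ given inputs, this holds simultaneously outside an event of prior probability at most
\begin{equation}\label{eq:bad}
6t(n+1)e^{-B^2/2}\le\varepsilon e^{-\beta n}.
\end{equation}

\paragraph{Step 3: the two posteriors agree.}
Fix the training set and a test example. Define $\tilde W$ and $\tilde\pi_n$ by using $\tilde F$ in place of $F$. Outside the event in \eqref{eq:bad}, $|W-\tilde W|\le2n\varepsilon W$. On that event, $|W-\tilde W|\le1$. Hence $\E_\pi|W-\tilde W|\le3n\varepsilon Z$, so $\pi_n$ and $\tilde\pi_n$ are within $3n\varepsilon$ in total variation. By \eqref{eq:change}, the exceptional event has $\pi_n$-probability at most $\varepsilon$. Averaging over the data gives
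\begin{equation}\label{eq:finite}
\E\,\E_{\tilde\pi_n}\sigma(-y\tilde F(x))\le\Err_n+5n\varepsilon.
\end{equation}

\paragraph{Step 4: unread cells can be hashed.}
Let $\mathcal L$ be the list of names and values of the cells read in evaluating $\tilde F$ on the training inputs. It has at most $nt$ entries. Each read is determined by the values read before it. So any possible list occurs exactly when the cells it names have the values it lists. Under $\pi$, conditionally on $\mathcal L$, the other cells are therefore independent with their prior law. The weight $\tilde W$ is a function of $\mathcal L$, so the same is true under $\tilde\pi_n$.

Choose $q=\poly(\Gamma)$ large enough to identify cell names with distinct elements of the field $\mathbb F_{2^q}$. Let $P$ be a uniformly random polynomial over this field of degree less than $t$. Its values at any $t$ distinct points, even adaptively chosen ones, are independent and uniform.

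Increasing $q$ polynomially if necessary, we can convert $q$ uniform bits, in $\poly(\Gamma)$ time, into a value whose law is within $\varepsilon/t$ of the cell law in total variation. To do so, invert the Gaussian distribution function by bisection on the grid points in $[-\Gamma^2,\Gamma^2]$.

Give each cell outside $\mathcal L$ the value obtained in this way from $P(\text{name})$, and call the resulting function $F'$. A test input reads at most $t$ cells. So for each $x$, and given $\mathcal L$, the laws of $F'(x)$ and $\tilde F(x)$ are within $\varepsilon$ in total variation.

\paragraph{Step 5: fixing the randomness.}
Draw an independent threshold $\zeta$ with distribution function $\sigma$, and let $f=\operatorname{sign}(F'-\zeta)$. Then $\Pr_\zeta(f(x)\ne y)=\sigma(-yF'(x))$. By \eqref{eq:finite} and Step 4,
\[
\E\err(f)\le\Err_n+6n\varepsilon\le\Err_n+e^{-\Lambda}.
\]
Fix values of $\mathcal L$, $P$ and $\zeta$ that attain this bound.

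Sort $\mathcal L$ by name. Each bit of its $i$th entry is a function of the binary digits of $i$, and so is a single gate of fan-in $b=\lceil\log_2(nt)\rceil$. To read a cell, perform a binary search in $\mathcal L$, and use $P$ if the name is absent. The search reads $O(\log(nt))\le\poly(\Gamma)$ entries. The coefficients of $P$, the field and the comparison with $\zeta$ are specified by $\poly(t)$ bits. All the remaining computation takes $\poly(t)$ bit operations, and hence $\poly(t)$ gates of fan-in two. Thus $f$ is a $(b,\poly(t))$-circuit with $2^b\le2nt$. This proves Theorem~\ref{thm:converse}. \qed

\subsection{Wide networks and parity}\label{app:width}

Fix the last $d-r$ input coordinates. The series \eqref{eq:series} almost surely defines an entire function, so $u_\ell$ and $F$ extend to entire functions of the first $r$ coordinates $z\in\C^r$. We bound $F$ on a complex ball, with a failure probability small enough for \eqref{eq:change}.

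For $0\le\ell\le L+1$, let $\Omega_\ell$ be the closed ball about zero of radius $2\sqrt r\,(2-\ell/(L+1))$. By the mean value inequality, every nonnegative subharmonic function $U$ satisfies
\begin{equation}\label{eq:mean}
\sup_{\Omega_\ell}U\le\frac K{\operatorname{vol}\Omega_{\ell-1}}\int_{\Omega_{\ell-1}}U,\qquad K=(2L+2)^{2r}.
\end{equation}

\paragraph{Hidden layers.}
For complex $u$, a channel satisfies $\E\,g(u)^2=1$ and $\E|g(u)|^2=e^{2|\im u|^2}$. So $\im g(u)$ has variance $(e^{2|\im u|^2}-1)/2$. Define
\[
t_\ell=\sup_{\Omega_\ell}2|\im u_\ell|^2,\qquad s_\ell=e^{t_\ell}-1,\qquad X_\ell=t_\ell/s_{\ell-1}\qquad(1\le\ell\le L),
\]
with $s_0=32r/d$. These quantities are almost surely positive. Given the earlier layers, and for $z\in\Omega_{\ell-1}$, the variable $2|\im u_\ell(z)|^2$ is distributed as $\chi_N^2/N$ times a number that is at most $s_{\ell-1}$.

For an integer $p\ge1$, the function $|\im u_\ell|^{2p}$ is subharmonic, and $\E(\chi_N^2/N)^p=\prod_{j=0}^{p-1}(1+2j/N)\le e^{p^2/N}$. By \eqref{eq:mean}, the conditional mean of $X_\ell^p$ is at most $Ke^{p^2/N}$. Take $p=\lfloor N/(2L)\rfloor\ge N/(3L)$. Markov's inequality and the assumption on $N$ give
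\[
\pi\big(X_1\cdots X_\ell>e\text{ for some }\ell\le L\big)\le LK^Le^{Lp^2/N-p}\le LK^Le^{-N/(6L)}\le e^{-\beta n}/r.
\]
Outside this event, $t_\ell\le1/L$ for all $\ell$. Indeed $s_j\le t_je^{t_j}$, so by induction
\[
t_\ell=s_0\prod_{j=1}^\ell X_j\prod_{j=1}^{\ell-1}\frac{s_j}{t_j}\le e^2s_0\le\frac1L.
\]

\paragraph{Output layer.}
Condition on hidden layers with $t_L\le1$. For $z\in\Omega_L$, the real and imaginary parts of $F(z)$ are centred Gaussian with variance at most $e$, so $\E\,e^{|F(z)|}\le C$. Apply \eqref{eq:mean} to $e^{|F|}$, and put $M=\beta n+\log(CKr)$. Then $|F|\le M$ on $\Omega_{L+1}$, except with probability at most $e^{-\beta n}/r$. By \eqref{eq:change}, this bound holds with posterior probability at least $1-2/r$, for every training set.

The cube $\{\pm1\}^r$ lies at half the radius of $\Omega_{L+1}$. When the bound holds, Cauchy's estimate along complex lines shows that $F$ is within $M2^{-D}$ on the cube of its real Taylor polynomial $q$ of degree $D$. Take $D=\lceil\log_2(Mr)\rceil\le C\log(2nrL)$, so that this error is at most $1/r$.

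\paragraph{Polynomials against parity.}
We may assume $D<r$, as otherwise the theorem is trivial. The mean of $\sigma(-yq)$ over the cube is the mean error of $\operatorname{sign}(q-\zeta)$ for a logistic threshold $\zeta$. Almost surely $q-\zeta$ has no zero on the cube. We recall the argument of \citet{aspnes}.

Let $j=\lfloor(r-D-1)/2\rfloor$, and suppose that there were fewer than $\sum_{i\le j}\binom ri$ errors. Some nonzero multilinear polynomial $h$ of degree at most $j$ would vanish on all of them, and then $\sum_xy\,(q-\zeta)h^2>0$. This is impossible, because parity is orthogonal to all polynomials of degree less than $r$. The error is therefore at least
\[
2^{-r}\sum_{i\le j}\binom ri\ge\frac12-\frac{C(D+1)}{\sqrt r}.
\]
The approximation by $q$ and the exceptional posterior event lose at most $3/r$ together. Averaging over the last $d-r$ coordinates and the training set proves Theorem~\ref{thm:width}. \qed

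\end{document}
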